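# Collapse of the Working Memory in Neural Network Adaptive Controllers: Thresholds and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The memory augmented neural network adaptive controller of Muthirayan and Khargonekar writes the output of $N$ sigmoid neurons, with gain $c_w$, to $n_s$ memory locations through softmax attention. We ask when these locations can go on holding different vectors. First, we drive the memory by arbitrary signals. Without the error-driven write term, the locations merge for every signal and every initial state if and only if $c_wN\le4$, for any $n_s\ge2$. We determine the exact worst-case exponential rate, and the exact threshold when the error-driven term is small. The proof uses an explicit contraction metric. We then restrict the hidden layer to a ball around the center of its range, again without the error-driven term. As $N\to\infty$, the radius at which merging can first fail is $(1+o(1))\ln N/(c_w\sqrt N)$, whereas averaging predicts $c_w^{-1/2}$. Finally, if $c_wN<4$, then along every closed loop solution with bounded weights and asymptotic tracking, the memory read converges to the output of a linear filter with time constant $n_s$.

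## I. Introduction

A working memory is useful because it can keep several items apart and retrieve the one that fits the present situation. Neural Turing Machines [2] give a neural network (NN) this ability through a bank of locations addressed by content. Muthirayan and Khargonekar [1] brought the idea to adaptive control. Their Memory Augmented Neural Network (MANN) controller stores hidden layer outputs and uses the retrieved vector to modify the control signal.

The design in [1] has a particular feature. Each stored vector is its own key, and the hidden layer output is both the query and the vector to be written. All locations are therefore pulled toward one moving target, and only the differences between their attention weights can keep them apart. This raises three questions. Can the memory retain more than one vector? How much must the hidden layer vary for it to do so? And what does the memory compute when it cannot? The stability analysis in [1] concerns boundedness, and its simulations use one location. The sequel [3] observes that soft attention can lose stored information and proposes hard attention, but gives no condition for the loss.

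The closest earlier theory is the phase transition in soft clustering found by Rose, Gurewitz and Fox [4] and developed in [5], [6]. For a fixed data distribution, coincident prototypes lose stability when the inverse temperature times the largest covariance eigenvalue crosses a critical value. Recent work relates slot attention to soft clustering [7], studies the local instability of collapsed prototypes [8], and finds a local stability threshold for attention with pinned tokens [9]. These results do not cover a memory driven by an arbitrary time-varying signal. A controller's hidden layer need not have a stationary distribution, and it can move on the same timescale as the memory. In that regime averaging can give the wrong answer, as is known for synchronization in switching networks [10].

Our contribution is a *global threshold that holds for all signals*. Over the whole range of the sigmoid, the worst case of the covariance criterion turns out to be exactly right, with no separation of timescales. This agreement is not automatic: for small variations of a wide hidden layer, the same criterion misses the critical amplitude by a factor of order $\sqrt N/\ln N$. We use contraction analysis [11], its virtual system method [12], and its Finsler form [13]. The new ingredient is a metric that works all the way to the threshold.

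Section II recalls the architecture. Section III studies the memory on its own and states the two thresholds. Section IV treats the closed loop, and Section V discusses the published designs. The proofs are in the Appendices.

## II. Memory Augmented Control Architecture

The plant and the reference model in [1] are
$$\dot x=Ax+B(u+f_t(x))+B_rr,\qquad \dot x_{\rm ref}=A_{\rm ref}x_{\rm ref}+B_rr,$$
where $f_t$ is unknown and $r$ is the command. Let $e=x-x_{\rm ref}$. The control is $u=-K_{\rm lqr}x+u_{ad}+u_{rob}$, and $A_{\rm ref}=A-BK_{\rm lqr}$. The hidden layer output is $q=\sigma(\hat V^Tx+\hat b_v)\in(0,1)^N$, where $\sigma$ is the sigmoid. The memory has locations $\mu_1,\dots,\mu_{n_s}\in\mathbb R^N$ and operates as follows:
$$
\begin{aligned}
&\text{Memory Write:} && \dot\mu_i=z_i\,(c_wq+d-\mu_i),\qquad z_i=\frac{\exp(\mu_i\cdot q)}{\sum_j\exp(\mu_j\cdot q)},\\
&\text{Memory Read:} && M_r=\textstyle\sum_i z_i\mu_i,\\
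&\text{NN Output:} && u_{ad}=-\hat W^T(q+M_r)-\hat b_w .
\end{aligned}\tag{1}
$$
Here $d=\hat WB^TPe$ is the *error-driven term*, and $P$ solves a Lyapunov equation for $A_{\rm ref}$. The NN weights follow the two-layer update laws of [1]. We need only one property of those laws and of the robustifying term $u_{rob}$: the weight derivatives and $u_{rob}$ vanish when $e=0$.

*Notation*: Throughout, $c_w>0$ and $n_s\ge2$. We write $\|\cdot\|$ for the Euclidean norm and $\mathbf 1$ for the all-ones vector. Given $\delta\ne0$, the scalar $a_\parallel=a\cdot\delta/\|\delta\|$ is the component of a vector $a$ along $\delta$, and $a_\perp$ is its projection orthogonal to $\delta$. Solutions are in the sense of Carathéodory, and differential inequalities hold almost everywhere.

## III. External Working Memory Driven by Arbitrary Signals

In this section we treat $q$ and $d$ as free inputs. A bound that holds for all such inputs also holds in closed loop, whatever the plant and the learning law.

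**Definition 1.** *An input $(q,d)$ is admissible with bound $\bar d\ge0$ if it is measurable, $q(t)\in[0,1]^N$, and $\|d(t)\|\le\bar d$. The spread of the memory is $S(t)=\max_{i,j}\|\mu_i(t)-\mu_j(t)\|$. The memory collapses if $S(t)\to0$.*

### A. Collapse Threshold

The behavior is governed by the number
$$\Lambda=\frac{c_wN+2\bar d\sqrt N}{4}.$$

**Theorem 1.** *Suppose $\bar d\le c_w\sqrt N/400$. For every admissible input and every initial state:*

*(i) if $\Lambda<1$, then $S(t)\le C\,S(0)\,e^{-(1-\Lambda)t/n_s}$;*

*(ii) if $\Lambda=1$, then $S(t)\le C(1+t)^{-1/2}$.*

*The constant $C$ depends only on $N,n_s,c_w,\bar d$ and a bound on the initial state.*

*Conversely, let $\bar d\ge0$ be arbitrary, and call an initial state generic if the numbers $\mathbf 1\cdot\mu_i(0)$ are not all equal.*

*(iii) If $\Lambda>1$, there is a smooth periodic admissible input, with $q(t)\in(0,1)^N$, for which $\liminf_{t\to\infty}S(t)>0$ from every generic initial state.*

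*(iv) If $\Lambda\le1$ and $\theta>1-\Lambda$, there is such an input for which $\liminf_{t\to\infty}e^{\theta t/n_s}S(t)>0$ from every generic initial state.*

The proof is in Appendix B. For $d=0$, the theorem says that **the memory always collapses if and only if $c_wN\le4$**. Part (iv) shows that the exponent in (i) is optimal.

### B. Contraction Metric

We now describe the main step. Put $g=(c_w+2\bar d/\sqrt N)^{1/2}$ and $\lambda=1-c_w/g^2$, and define
$$\eta_i=\frac{\mu_i-\frac{c_w}2\mathbf 1}{g},\quad p=\frac g2\mathbf 1,\quad y=gq-p,\quad \tilde y=\frac{d}{\lambda g},\quad w=(1-\lambda)y+\lambda\tilde y .$$
If $\bar d=0$, set $\tilde y=0$. Each of $p,y,\tilde y,w$ has norm at most $\sqrt\Lambda$.

Fix a solution of (1), and let
$$\omega(t,\eta)=\frac{\exp((p+y(t))\cdot\eta)}{\sum_j\exp((p+y(t))\cdot\eta_j(t))}.$$
We regard the denominator as a given function of time. Then all the locations solve the *same* equation $\dot\eta=\omega(t,\eta)(w-\eta)$. Let a prime denote $\omega^{-1}d/dt$. This equation and its variational equation are
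$$\eta'=v,\qquad \delta'=-\delta+\big((p+y)\cdot\delta\big)v,\qquad v:=w-\eta. \tag{2}$$
For $\Lambda\le1$, we measure the variation $\delta$ by
$$F(\eta,\delta)=\|\delta\|\,\exp\!\Big(\tfrac12\|\eta\|^2-p\cdot\eta\Big)\sqrt{1+2\,\eta_\perp\cdot(p_\perp+\eta_\perp)}. \tag{3}$$
The expression under the root equals $1+2\|\eta_\perp+p_\perp/2\|^2-\|p_\perp\|^2/2$, so it is at least $1/2$. Also $F^2$ is a quadratic form in $\delta$, so $F$ is a Riemannian metric.

**Lemma 1.** *Suppose $\Lambda\le1$. For every admissible input and along every solution of (2) with $\delta\neq0$,*
$$(\ln F)'\le-(1-\Lambda)+\frac\lambda2\|\eta+v_\perp\|^2-\frac1{160}\big(\|\eta\|^2+\|v_\perp\|^2\big). \tag{4}$$

The proof is in Appendix A. The difficulty comes from the offset $p$, which is present because the sigmoid is not centered at zero. The exponential factor in (3) cancels its effect on the length of $\delta$. It leaves a term $-p_\perp\cdot v_\perp$ of no definite sign, which the last factor compensates through the rotation of $\delta$.

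### C. Small Variations of the Hidden Layer

Let $d=0$. Near a collapsed state $\mu$, the difference of two locations obeys, to first order, $n_s\dot\delta=(-I+(c_wq-\mu)q^T)\delta$. Averaging over a rapidly varying $q$ replaces the matrix by $-I+c_w\operatorname{Cov}(q)$, which is the criterion of [4]. The largest directional variance on the unit cube is $N/4$, in agreement with Theorem 1. On a ball of radius $\rho$ it is $\rho^2$, so averaging predicts that the collapsed state is stable for $\rho<c_w^{-1/2}$.

**Definition 2.** *Let $\rho_N$ be the supremum of the radii $\rho$ such that, with $d=0$, the memory collapses from every initial state for every admissible $q$ satisfying $\|q(t)-\frac12\mathbf 1\|\le\rho$.*

**Theorem 2.** *Fix $c_w$. As $N\to\infty$, uniformly in $n_s\ge2$,*
$$\rho_N=(1+o(1))\,\frac{\ln N}{c_w\sqrt N}.$$
*The upper bound is realized by periodic inputs taking three values, for which (1) has a periodic solution with two locations that never meet.*

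The proof is in Appendix C. For these inputs the time-averaged covariance tends to zero as $N\to\infty$. The separation is maintained because the linearized write maps of the three values do not commute.

## IV. Working Memory in the Closed Loop

Consider a solution of the closed loop system of Section II that exists for all $t\ge0$. Let $d_\infty=\limsup_{t\to\infty}\|d(t)\|$. Let $\nu$ be any solution of the linear filter
$$n_s\dot\nu=-\nu+c_wq+d, \tag{5}$$
driven by the signals $q,d$ of that closed loop solution.

**Theorem 3.** *(i) If $c_wN+4d_\infty\sqrt N<4$, then $S(t)$ and $\|M_r(t)-\nu(t)\|$ tend to zero exponentially. In particular, this holds if $c_wN<4$, $\hat W$ is bounded and $e\to0$.*

*(ii) If $c_wN>4$, there are a scalar plant, a smooth periodic command and initial conditions for the plant and the weights such that $e\equiv0$, the weights stay constant, and the memory does not collapse from any generic initial state.*

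The proof is in Appendix D. Part (i) places no further restriction on the time variation of $f_t$. Part (ii) shows that the constant $4$ on the right in (i) cannot be increased. Its example has $f_t=0$ and $\hat W=0$, so it makes no claim about performance.

## V. Discussion

With one location, the Memory Write is exactly (5) with $n_s=1$. Under the hypothesis of Theorem 3(i), the only lasting effect of additional locations on the Memory Read is therefore to lengthen the time constant of this filter.

The flight control examples in [1] use $c_w=3/4$, one location, and $N=4$ or $5$. Both widths are below the threshold. If locations were added, then for $d=0$ they would merge at the worst-case rates $1/(4n_s)$ and $1/(16n_s)$ respectively. For $N=4$, Theorem 3 applies whenever $d_\infty<1/8$. At this gain and with $d=0$, the smallest width that can keep two locations apart is $N=6$. The robot arm examples in [3] use $c_w=3/4$ and $N=10$, which is above the threshold. There Theorem 1 shows that some signals preserve a separation, but it does not decide whether the simulated signals do.

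The factor $1/400$ in Theorem 1 is not optimized. For larger error-driven terms, we prove collapse when $c_wN+4\bar d\sqrt N<4$ (Appendix D) and exhibit failure when $c_wN+2\bar d\sqrt N>4$. We do not determine the boundary between these conditions, or the number of distinct vectors that can persist above the threshold.

## VI. Conclusion

We determined when the locations of the MANN working memory must merge. Without the error-driven term, the exact condition is $c_wN\le4$, independently of the number of locations and of the speed of the signal. For wide networks, a variation of amplitude about $\ln N/(c_w\sqrt N)$ can already prevent merging. Strictly below the threshold, a controller that tracks asymptotically with bounded weights ends up reading a linear filter of its write signal.

## Appendix A: Proof of Lemma 1

We begin with a scalar inequality.

**Lemma 2.** *Let $b,h,m$ be real numbers with $(m-h)^2\le1-b^2$, and let $\kappa=hm$. Then*
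$$E:=2+b^2+4\kappa(3-2b-b^2)+20\kappa^2-4m^2(2\kappa+b)\ \ge\ \frac{(1+2\kappa)^2}{20}.$$

*Proof*: Since $20(\kappa^2+\frac1{16})-(1+2\kappa)^2=(4\kappa-\frac12)^2$, it suffices to prove $E\ge\kappa^2+\frac1{16}$. Note that $|b|\le1$.

*(i) Case $2\kappa+b\ge0$*: The identity $\frac92(m-h)^2+6\kappa-4m^2=\frac12(m-3h)^2$ gives $4m^2\le\frac92(1-b^2)+6\kappa$. Hence
$$E\ge8\kappa^2+J\kappa+2+b^2-\tfrac92b(1-b^2),\qquad J=3-14b+5b^2 .$$
If $b\le0$, then $\kappa\ge0$ and $J>0$, so $E\ge8\kappa^2+2$. If $0<b\le1$, we use $7\kappa^2+J\kappa\ge-J^2/28$ to get
$$
\begin{aligned}
28\big(E-\kappa^2-\tfrac1{16}\big)&\ge\tfrac{181}4-42b-198b^2+266b^3-25b^4\\
&=b(5b-3)^2\big(\tfrac{47}5-b\big)+b^3+\big(93b^2-\tfrac{633}5b+\tfrac{181}4\big).
\end{aligned}
$$
The first two terms are nonnegative. The last is positive because $(633/5)^2=16027.56<16833=93\cdot181$.

*(ii) Case $2\kappa+b<0$*: The identity $8m^2+8\kappa+(m-h)^2=(3m+h)^2$ gives $4m^2\ge-4\kappa-\frac12(1-b^2)$. Hence
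$$E\ge28\kappa^2+(13-4b-5b^2)\kappa+2+b^2+\tfrac12b(1-b^2).$$
On $[-1,1]$ we have $|13-4b-5b^2|\le14$. The terms free of $\kappa$ sum to at least $2+b^2-|b|/2\ge31/16$. Therefore $E-\kappa^2\ge\frac{31}{16}-\frac{49}{27}>\frac1{16}$. ∎

*Proof of Lemma 1*: Write
$$\alpha=p_\parallel,\quad a=\eta_\parallel,\quad \gamma=y_\parallel,\quad s=\alpha+\gamma,\qquad U=p_\perp,\quad H=\eta_\perp,\quad M=U+H,$$
and let $\kappa=H\cdot M$ and $\Delta=1+2\kappa\ge\frac12$. Since $\Lambda\le1$, we have $|\gamma|\le1$ and $\|U\|^2\le1-\alpha^2$.

*Step 1: the derivative of $F$.* By (2),
$$(\ln\|\delta\|)'=-1+sv_\parallel,\qquad(\delta/\|\delta\|)'=sv_\perp .$$
Thus $\alpha'=sU\cdot v_\perp$ and $a'=v_\parallel+sH\cdot v_\perp$. Differentiating $\kappa=\eta\cdot(p+\eta)-a(\alpha+a)$ gives
$$\kappa'=v_\perp\cdot\big[(1-sa)(U+2H)-s\alpha H\big].$$
The exponential factor in (3) contributes $(\eta-p)\cdot v=(a-\alpha)v_\parallel+(H-U)\cdot v_\perp$ to $(\ln F)'$, and the root contributes $\kappa'/\Delta$. Adding these,
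$$(\ln F)'=-1+(\gamma+a)v_\parallel+2H\cdot v_\perp-Z\cdot v_\perp,\qquad Z:=M-\frac{(1-sa)(U+2H)-s\alpha H}{\Delta}.$$
Using $w=\eta+v$, this can be rewritten as
$$(\ln F)'=-1+y\cdot w+(w-y)\cdot(\eta+v_\perp)-\big[\|\eta\|^2+\|v_\perp\|^2+Z\cdot v_\perp\big]. \tag{6}$$

*Step 2: the input terms.* Let $D=\tilde y-y$, so that $w-y=\lambda D$. Then
$$y\cdot w=(1-\tfrac\lambda2)\|y\|^2+\tfrac\lambda2\|\tilde y\|^2-\tfrac\lambda2\|D\|^2\le\Lambda-\tfrac\lambda2\|D\|^2 .$$
Completing the square in $D$,
$$y\cdot w+(w-y)\cdot(\eta+v_\perp)\le\Lambda+\tfrac\lambda2\|\eta+v_\perp\|^2. \tag{7}$$

*Step 3: the bound on $Z$.* Write $H=hn$, where $h=\|H\|$ and $n$ is a unit vector, arbitrary if $h=0$. Put $m=M\cdot n$, so that $\kappa=hm$. From the definition of $Z$,
$$\Delta Z=hA_1+aA_2,\qquad A_1=2mM+(s\alpha-1)n,\qquad A_2=s(U+2H).$$
Since $h^2+a^2=\|\eta\|^2$, the Cauchy–Schwarz inequality gives $\Delta^2\|Z\|^2\le Q\|\eta\|^2$, where $Q=\|A_1\|^2+\|A_2\|^2$. We have $\|M\|^2=\|U\|^2+2\kappa-h^2$ and $\|U+2H\|^2=\|U\|^2+4\kappa$. Therefore
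$$Q=4m^2\big(\|U\|^2+2\kappa-h^2+s\alpha-1\big)+(s\alpha-1)^2+s^2\big(\|U\|^2+4\kappa\big).$$

The vectors $A_1,A_2$ are affine in $\gamma$, so $Q$ is convex in $\gamma$, and it suffices to bound it at $\gamma=\pm1$. For these values put $b=\gamma\alpha$. Then $s\alpha=b+b^2$, $s^2=(1+b)^2$, and
$$(m-h)^2=(U\cdot n)^2\le\|U\|^2\le1-b^2.$$
The coefficient of $\|U\|^2$ in the formula for $Q$ is nonnegative. Replacing $\|U\|^2$ by $1-b^2$ gives
$$Q\le4m^2(2\kappa+b)-4\kappa^2+2-b^2+4\kappa(1+b)^2=4\Delta^2-E .$$
By Lemma 2, $Q\le(4-\frac1{20})\Delta^2$, and so $\|Z\|\le(2-\frac1{80})\|\eta\|$. The bracket in (6) is therefore at least $\frac1{160}(\|\eta\|^2+\|v_\perp\|^2)$. Together with (7), this proves (4). ∎

## Appendix B: Proof of Theorem 1

Suppose $\|w(t)\|\le R_0$ for all $t$. Along (2) we have $\|\eta\|'\le R_0-\|\eta\|$, so every ball about the origin of radius at least $R_0$ is forward invariant. On such a ball containing all the $\eta_j(0)$, we have $\omega\ge\omega_0$ for a constant $\omega_0>0$. Consequently, all locations enter any ball about the origin of radius greater than $R_0$ in finite time.

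**Lemma 3.** *Let $K$ be a closed ball about the origin containing all $w(t)$ and all $\eta_j(0)$. Let $G(\eta,\delta)$ be locally Lipschitz and a norm in $\delta$. Suppose that $G'\le-(\theta_1+\theta_2\|\eta\|^2)G$ along all solutions of (2) in $K$, where $\theta_1,\theta_2\ge0$. Then:*

*(a) if $\theta_1>0$, then $S(t)\le C\,S(0)e^{-\theta_1t/n_s}$;*

*(b) if $\theta_2>0$, then $S(t)\le C(1+t)^{-1/2}$.*

*Proof*: On $K$, the ratio $G(\eta,\delta)/\|\delta\|$ lies between two positive constants. The flow is $C^1$ in the initial point. It carries a curve joining two locations to a curve joining the same two locations at later times, and the tangent vectors solve (2).

(a) Transport the segments joining the initial locations, each parametrized affinely by $[0,1]$. Their tangent vectors satisfy
$$\|\delta(t)\|\le C_1S(0)\exp\Big(-\theta_1\int_0^t\omega\Big). \tag{8}$$
Each transported curve thus has length at most $l(t)=C_1S(0)e^{-\theta_1\omega_0t}$. Every point on these curves is within $2l(t)$ of every location. Since $\|p+y\|\le2\sqrt\Lambda$, at such a point
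$$\omega\ge n_s^{-1}\exp\big(-4\sqrt\Lambda\,l(t)\big)\ge n_s^{-1}\big(1-4\sqrt\Lambda\,l(t)\big).$$
As $l$ is integrable, substituting this in (8) proves (a).

(b) Fix $i,j$. Let $\mathcal D(t)$ be the infimum of the $G$-lengths of $C^1$ curves in $K$ from $\eta_i(t)$ to $\eta_j(t)$. It is comparable to $l=\|\eta_i-\eta_j\|$. Projecting any such curve on the direction of its chord gives $\int\|\eta\|^2\,\|d\eta\|\ge l^3/12$. Hence the $G$-length of a transported curve decreases at rate at least $k\mathcal D(t)^3$, for a constant $k>0$. Taking the infimum over curves at time $t_1$, we obtain
$$\mathcal D(t_2)\le\mathcal D(t_1)-k\int_{t_1}^{t_2}\mathcal D^3\,dt\qquad(t_1\le t_2).$$
While $\mathcal D>0$, the function $\mathcal D^{-2}$ is therefore nondecreasing, with derivative at least $2k$ almost everywhere. So $\mathcal D(t)\le\min\{\mathcal D(0),(2kt)^{-1/2}\}$. ∎

*Proof of (i) and (ii)*: The hypothesis gives $\lambda\le2\bar d/(c_w\sqrt N)\le1/200$. Since $\|\eta+v_\perp\|^2\le2(\|\eta\|^2+\|v_\perp\|^2)$, Lemma 1 yields
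$$(\ln F)'\le-(1-\Lambda)-\|\eta\|^2/800 .$$
Apply Lemma 3 with $G=F$.

*Proof of (iii) and (iv)*: Fix $\Lambda_0<\Lambda$. Choose a smooth function $\chi$ of period $T$ and mean zero, with $|\chi|<\frac12$, whose mean square $\overline{\chi^2}$ satisfies
$$4\Lambda\big(\overline{\chi^2}-T\big)\ge\Lambda_0.$$
A smoothed square wave of small period will do. Set
$$q=(\tfrac12+\chi)\mathbf 1,\qquad d=2\bar d\,\chi\,\mathbf 1/\sqrt N. \tag{9}$$
The numbers $\xi_i=\mathbf 1\cdot\mu_i-c_wN/2$ satisfy
$$\dot\xi_i=z_i(4\Lambda\chi-\xi_i),\qquad z_i=\frac{\exp((\frac12+\chi)\xi_i)}{\sum_j\exp((\frac12+\chi)\xi_j)}.$$
They solve a common scalar equation, so their order is preserved. Let $\xi=\min_i\xi_i$ and $l=\max_i\xi_i-\xi$. For a generic initial state, $l>0$ at all times.

After a finite time, $|\xi_i|\le2\Lambda$ and hence $|\dot\xi_i|\le4\Lambda$. From then on, the mean value theorem applied to the common scalar equation gives
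$$n_s\frac{\dot l}{l}=-1+(\tfrac12+\chi)(4\Lambda\chi-\xi)+O(l),\qquad n_s\dot\xi=4\Lambda\chi-\xi+O(l),$$
with constants independent of time. Let $X_1=\int_0^t\chi$ and $X_2=\int_0^t(\chi^2-\overline{\chi^2})$. Both are bounded, and $|X_1|\le T$. The function
$$\tilde l=l\,\exp\Big(-\frac\xi2+\frac{X_1\xi-4\Lambda X_2}{n_s}\Big)$$
is therefore comparable to $l$. It satisfies
$$n_s\frac{d}{dt}\ln\tilde l=-1+4\Lambda\overline{\chi^2}+X_1\dot\xi+O(l)\ \ge\ \Lambda_0-1-C\tilde l .$$
Equivalently, $n_s\frac d{dt}(1/\tilde l)\le(1-\Lambda_0)/\tilde l+C$.

If $\Lambda>1$, take $\Lambda_0\in(1,\Lambda)$; then $1/\tilde l$ stays bounded. For (iv), take $\Lambda_0=1-\theta$; then $1/\tilde l=O(e^{\theta t/n_s})$. Since $S\ge l/\sqrt N$, both claims follow. ∎

## Appendix C: Proof of Theorem 2

Here $\bar d=0$, $g=\sqrt{c_w}$ and $w=y$. Put $L=\|p\|=\sqrt{c_wN}/2$. The constraint in Definition 2 is $\|y\|\le\sqrt{c_w}\,\rho$. We must therefore show that the critical bound on $\|y\|$ is $(1+o(1))\ln L/L$. Fix $\tau\in(0,1)$. None of the conditions on $L$ below involves $n_s$.

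*Lower bound.* Let $\epsilon=(1-\tau)\ln L/L$, and suppose $\sup_t\|y\|<\epsilon$. After a finite time all locations lie in the ball $K$ of radius $\epsilon$, where $\|v\|\le2\epsilon$. Put $\psi=e^{-p\cdot\eta}\,p\cdot\delta$. By (2),
$$\psi'=-\psi+e^{-p\cdot\eta}(p\cdot v)(y\cdot\delta).$$
Hence, in $K$,
$$|\psi|'\le-|\psi|+2\epsilon^2Le^{\epsilon L}\|\delta\|,\qquad \|\delta\|'\le-(1-2\epsilon^2)\|\delta\|+2\epsilon e^{\epsilon L}|\psi| .$$
The norm $G=\|\delta\|+4\epsilon e^{\epsilon L}|\psi|$ thus satisfies $G'\le-G/2$ provided
$$2\epsilon^2+8\epsilon^3Le^{2\epsilon L}\le\tfrac12.$$
This holds for large $L$, because $\epsilon^3Le^{2\epsilon L}\le(\ln L)^3L^{-2\tau}$. By Lemma 3, the memory collapses.

*Upper bound.* We work in a plane containing $p$, with orthonormal coordinates in which $p=(L,0)$. Consider the equation without the softmax denominator, in an auxiliary time $\vartheta$:
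$$\frac{d\eta}{d\vartheta}=e^{(p+y)\cdot\eta}\,(y-\eta). \tag{10}$$
We construct a periodic input for which (10) has two periodic solutions.

*Step 1: a triangular orbit.* Let $b=(1+\tau)\ln L/L$, and define
$$\eta^0=\eta^3=(-b,0),\quad\eta^1=(b,0),\quad\eta^2=(b,\tau b),\qquad D_k=\eta^k-\eta^{k-1},\quad y^k=\eta^k+\tau D_k .$$
All these points $\eta^k,y^k$ lie in the interior of the disc $\Omega$ of radius $(1+3\tau)b$ about the origin. The point $\eta^k$ lies strictly between $\eta^{k-1}$ and $y^k$. For $k=1,2,3$ in turn, apply the input $y^k$ for the time that (10) needs to carry $\eta^{k-1}$ to $\eta^k$. Repeat this input periodically. The period map $\Pi$ is smooth, maps $\Omega$ into its interior, and fixes $\eta^0$.

*Step 2: its Jacobian.* Along the $k$th side, after the time change in (2), the vector $v$ decays at unit exponential rate from $(1+\tau)D_k$ to $\tau D_k$. Its integral is $D_k$, and the matrices $v(p+y^k)^T$ commute with one another. The Jacobian of this stage is therefore $\frac\tau{1+\tau}E_k$, where
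$$E_k=\exp\big(D_k(p+y^k)^T\big)=I+\varphi_kD_k(p+y^k)^T,\qquad\varphi_k=\frac{e^{\zeta_k}-1}{\zeta_k},\qquad\zeta_k=(p+y^k)\cdot D_k .$$
Explicitly,
$$\zeta_1=2b(L+b+2\tau b),\qquad\zeta_2=\tau^2(1+\tau)b^2,\qquad\zeta_3=-2b(L-b-2\tau b)+\tau^3b^2,$$
and
$$E_1=\begin{pmatrix}e^{\zeta_1}&0\\0&1\end{pmatrix},\quad E_2=\begin{pmatrix}1&0\\\varphi_2\tau b(L+b)&e^{\zeta_2}\end{pmatrix},\quad E_3=\begin{pmatrix}e^{\zeta_3}-\varphi_3\tau^3b^2&2\varphi_3\tau^2b^2\\ *&1+\varphi_3\tau^3b^2\end{pmatrix},$$
where the entry $*$ is not needed. Thus $(E_3E_2)_{22}>0$, and
$$(E_3E_2)_{11}=e^{\zeta_3}+\varphi_3\tau^3b^2\big(2\varphi_2b(L+b)-1\big).$$
As $L\to\infty$, we have $b\to0$, $bL\to\infty$, $\varphi_2\to1$ and $2bL\varphi_3\to1$. Since $b^2e^{2bL}\ge L^{2\tau}$ for large $L$,
$$\operatorname{tr}(E_3E_2E_1)\ge(1-o(1))\,\tau^3b^2e^{2bL}\to\infty .$$
On the other hand, $\det(E_3E_2E_1)=e^{\zeta_1+\zeta_2+\zeta_3}\to1$. For large $L$, the Jacobian $\mathcal J$ of $\Pi$ at $\eta^0$ therefore satisfies
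$$\det(I-\mathcal J)=1-\operatorname{tr}\mathcal J+\det\mathcal J<0 .$$

*Step 3: a second orbit.* Because $\Pi$ maps $\Omega$ into its interior, the Brouwer degree of $\mathrm{id}-\Pi$ on $\Omega$ is $1$. By Step 2, its zero at $\eta^0$ has index $-1$. Hence $\Pi$ has a second fixed point. The two fixed points give two periodic solutions of (10), which never meet by uniqueness.

Assign one solution to location $1$ and the other to all remaining locations. Define physical time by $dt/d\vartheta=\sum_je^{(p+y)\cdot\eta_j}$, which is positive and periodic. Then (10) becomes $\dot\eta_i=z_i(y-\eta_i)$. We obtain a periodic solution of (1) that does not collapse, under a three-valued periodic input with
$$\|y\|\le(1+3\tau)(1+\tau)\ln L/L.$$
For large $N$, the corresponding $q$ lies in $(0,1)^N$. Letting $\tau\to0$ in the two bounds proves the theorem. ∎

## Appendix D: Proof of Theorem 3

*(i)* Choose $\bar d>d_\infty$ with $c_wN+4\bar d\sqrt N<4$. After a finite time, $(q,d)$ is admissible with bound $\bar d$. The rest of the argument applies to any such input. Since $\lambda\Lambda=\bar d\sqrt N/2$, our choice gives $(1+\lambda)\Lambda<1$. We can therefore pick $R>\sqrt\Lambda$ such that
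$$\theta_1:=1-\Lambda-\tfrac\lambda2(R^2+\Lambda)>0 .$$
All locations eventually lie in the ball of radius $R$. There,
$$\|\eta+v_\perp\|^2=\eta_\parallel^2+\|w_\perp\|^2\le R^2+\Lambda.$$
Lemma 1 gives $F'\le-\theta_1F$, so $S$ decays exponentially by Lemma 3.

Let $\bar\mu=n_s^{-1}\sum_i\mu_i$. Summing the Memory Write equations gives $n_s\dot{\bar\mu}=c_wq+d-M_r$. Subtracting (5),
$$n_s\frac d{dt}(\bar\mu-\nu)=-(\bar\mu-\nu)+(\bar\mu-M_r).$$
Both $\bar\mu$ and $M_r$ are convex combinations of the locations, so $\|\bar\mu-M_r\|\le S$. Hence $\bar\mu-\nu$ and $M_r-\nu$ decay exponentially. If $\hat W$ is bounded and $e\to0$, then $d_\infty=0$, which gives the last assertion.

*(ii)* Take the scalar plant with $A=-1$, $B=B_r=1$ and $f_t=0$. Let $\chi$ be the function used for Theorem 1(iii) with $\bar d=0$, and set
$$x_{\rm ref}=\sigma^{-1}(\tfrac12+\chi),\qquad r=\dot x_{\rm ref}-A_{\rm ref}x_{\rm ref}.$$
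Both are smooth and periodic. Start from $x(0)=x_{\rm ref}(0)$, $\hat V^T=\mathbf 1$, $\hat b_v=0$, $\hat W=0$ and $\hat b_w=0$. Then $x=x_{\rm ref}$ with constant weights solves the closed loop equations, whatever the memory contains. Along this solution, $q$ is the input (9) and $d=0$. Theorem 1(iii) completes the proof. ∎
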